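# Random Initialization Pays for Logarithmically Many Iterations: The Exact Asymptotic Trade-off Function of DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent (DP-SGD) starts from a random point that is never released, but privacy accountants give this randomness no credit. Wang, Su, Ye, Shokri and Su showed that it can help in a single iteration and left the multi-step case open. We determine the limiting worst-case trade-off function of multi-step DP-SGD with Gaussian initialization as the number of records $n$ grows. Let the step size be $\eta$, and let the loss Hessians have spectrum in $[-m,L]$ and vary boundedly in Frobenius norm. Then the last iterate is as private as if the first

$$K_*=\frac{\log n}{\log\frac1{1-\eta L}+\frac12\log(1+\eta m)}$$

iterations were free, and no more private than that. In dimension $n^{o(1)}$ the second term of the denominator disappears. If the Frobenius norm is replaced by the operator norm and the dimension is unrestricted, no initialization law gives any asymptotic amplification, even for convex losses. The privacy guarantee is non-asymptotic and dimension-free. Three constructions of worst-case losses show that it is asymptotically exact.

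## 1 Introduction

Differential privacy (DP, [1]) limits how well two neighboring datasets can be told apart from the output of an algorithm. In $f$-DP [2], this limit is described by the whole curve of type I and type II errors. The main algorithm of private machine learning, DP-SGD [3], has three sources of randomness: the injected noise, the choice of batches, and the initial point. The first two have been studied extensively through composition and subsampling [2, 3] and through amplification by iteration [4, 5, 6, 7].

Much less is known about the third. Hyland and Tople [8] measured the intrinsic variability of SGD empirically. Ye et al. [9] showed how the initial variance changes the gradient norms that enter a composition bound. Wang et al. [10] viewed a randomly initialized algorithm as a mixture mechanism and proved an $f$-DP bound for one iteration in one dimension. They proposed the extension to multi-step DP-SGD as future work. There are two obstacles to this extension.

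- The bound of [10] reveals the initial point to the adversary. This gives no gain when the gradient difference has constant norm, as it does for linear losses. A worst-case gain must come from keeping the initial point secret.
- Training deforms the initial distribution. It contracts some directions, expands others, and couples them nonlinearly. A single record can then probe whichever direction has become thinnest.

**Our contributions.** We first prove a dimension-free $f$-DP bound for DP-SGD on smooth, possibly non-convex losses (Theorem 4.1). In this bound the secret initialization protects the early iterations and the injected noise protects the rest.

Our main result (Theorem 4.2) identifies the exact limit of the worst-case trade-off function. If the usual accounting of $K$ iterations gives $\mu$-GDP, then the true parameter is

$$\mu\sqrt{(1-K_*/K)_+}.$$

We compute the leading constant of $K_*$ in three settings. It depends on the dimension and on the matrix norm in which smoothness is measured, and the Frobenius norm is the critical one. For convex losses, and for all losses in low dimension, we also show that no initialization law improves on a Gaussian of constant variance.

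## 2 Preliminaries on differential privacy

Two datasets of size $n$ are neighbors if they differ in one record. The trade-off function of two distributions is

$$T(P,Q)(\alpha)=\inf\{1-\mathbb E_Q\varphi:\ \mathbb E_P\varphi\le\alpha,\ 0\le\varphi\le1\}.$$

Trade-off functions are exactly the convex, continuous, non-increasing functions on $[0,1]$ that lie between $0$ and $\mathrm{Id}(\alpha)=1-\alpha$. A mechanism $\mathcal A$ is $f$-DP if $T(\mathcal A(\mathcal D),\mathcal A(\mathcal D'))\ge f$ for all neighbors. It is $\mu$-GDP if one can take $f=G_\mu:=T(\mathcal N(0,1),\mathcal N(\mu,1))$. We set $G_\infty=0$.

The tensor product is $T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$. The subsampling operator is $C_\kappa(f)=\min\{f_\kappa,f_\kappa^{-1}\}^{**}$, where $f_\kappa=\kappa f+(1-\kappa)\mathrm{Id}$ and $^*$ denotes convex conjugation. The Rényi divergence of order $\lambda>1$ is $R_\lambda(P\|Q)=(\lambda-1)^{-1}\log\mathbb E_Q(dP/dQ)^\lambda$.

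We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the Schatten $r$-norm of a matrix. Thus $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the operator norm.

## 3 Trade-off functions of nonlinear Gaussian shifts

We will show that changing one record is equivalent to moving the initial point. The required move depends on the initial point itself, so we need a version of the Gaussian mechanism in which the shift depends on the noise.

For $a\ge0$, $0\le c<1$ and $1<\lambda<1/c$, define

$$\varrho_{a,c}(\lambda)=\frac\lambda2\left(a^2+\frac{c^2}{(1-c)(1-\lambda c)}\right),\qquad h_{a,c}(\alpha)=\sup_{1<\lambda<1/c}\Big(1-\big(e^{\varrho_{a,c}(\lambda)}\alpha\big)^{1-1/\lambda}\Big)_+.$$

For $c\ge1$, set $h_{a,c}=0$. Each $h_{a,c}$ is a trade-off function. We have $h_{0,0}=\mathrm{Id}$, and the choice $\lambda=(a+c)^{-1/2}$ shows that $h_{a,c}\to\mathrm{Id}$ as $a,c\to0$.

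**Lemma 3.1.** *Let $X\sim\mathcal N(0,I_d)$ and let $u:\mathbb R^d\to\mathbb R^d$ be $C^1$. Suppose that at every point $|u|\le a$ and the complex eigenvalues $\zeta_i$ of the Jacobian $Du$ satisfy $\sum_i|\zeta_i|^2\le c^2<1$. Then, in either order, the pair $X$ and $X+u(X)$ has Rényi divergence at most $\varrho_{a,c}(\lambda)$ for $1<\lambda<1/c$, and trade-off function at least $h_{a,c}$.*

The proof uses the finite-dimensional form of Ramer's change-of-variables formula [11, 12]. Changes of variables are also the basis of objective perturbation [13, 14] and of its recent finite-iteration analysis for generalized linear models [15].

**Remark.** The hypothesis concerns eigenvalues, so it is invariant under conjugation of $Du$. In our application $Du$ can have a huge norm while its eigenvalues are small. The sharp constant in $K_*$ comes from this invariance.

## 4 Privacy analysis of multi-iteration DP-SGD with random initialization

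### 4.1 Theoretical privacy guarantee

Given $\mathcal D=\{z_i\}_{i=1}^n$, draw $\theta_0\sim\mathcal N(0,s^2I_d)$ and iterate

$$\theta_{t+1}=\theta_t-\frac\eta b\Big(\sum_{i\in B_t}\nabla\ell(\theta_t;z_i)+\Delta\sigma\,\xi_t\Big),\qquad t=0,\dots,K-1.\tag{1}$$

The $B_t$ are uniform $b$-subsets of $\{1,\dots,n\}$, the $\xi_t$ are standard Gaussian vectors, and all draws are independent. Only $\theta_K$ is released. The case $b=n$ is DP-GD, and $\sigma=0$ is allowed.

Fix $0\le m\le L<1/\eta$ and $L,\Delta,\Gamma,M,s>0$. A $C^2$ loss is *$r$-admissible* if, for all $\theta,\theta',z,z'$,

- **(A1)** $-mI\preceq\nabla^2\ell(\theta;z)\preceq LI$;
- **(A2)** $|\nabla\ell(\theta;z)-\nabla\ell(\theta;z')|\le\Delta$;
- **(A3)** $\|\nabla^2\ell(\theta;z)-\nabla^2\ell(\theta;z')\|_r\le\Gamma$ and $\|\nabla^2\ell(\theta;z)-\nabla^2\ell(\theta';z)\|_r\le M|\theta-\theta'|$.

Condition (A2) is the gradient sensitivity used in [7]. One step contracts distances by at most a factor $p$ and expands them by at most a factor $q$, where

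$$p=\frac1{1-\eta L},\qquad q=1+\eta m.$$

**Theorem 4.1.** *Let the loss be $2$-admissible. Put $C_0=p^2\eta(M\Delta/L+\Gamma)$ and*

$$a_k=\frac{\Delta(p^k-1)}{bLs},\qquad c_k=\exp\Big(\frac{C_0k(p\sqrt q)^k}{b}\Big)-1.$$

*For every $0\le k\le K$ and every dimension, algorithm (1) is $f$-DP with*

$$f=h_{a_k,c_k}\otimes C_{b/n}(G_{1/\sigma})^{\otimes(K-k)}.$$

*The factor $h_{a_k,c_k}$ may be replaced by $(\mathrm{Id}-\delta_k)_+$, where $\delta_k=\sqrt d\,(a_k+C_0kp^k/b)+a_k^2/2$.*

Now keep the constants fixed, let $n\to\infty$, and let $b,K,\sigma$ depend on $n$ so that

$$\frac bn\to\kappa\in(0,1],\qquad K=n^{o(1)},\qquad\frac K{\log n}\to\tau\in(0,\infty],\qquad\frac{\kappa\sqrt K}\sigma\to\mu\in(0,\infty].\tag{2}$$

For finite $\mu$, the usual composition bound converges to $G_\mu$. For $\tau_0\ge0$, define

$$\mu(\tau_0)=\begin{cases}\mu\sqrt{1-\tau_0/\tau},&\tau>\tau_0,\\0,&\tau\le\tau_0.\end{cases}$$

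For a given class of losses, let $f_n$ be the largest trade-off function $f$ such that (1) is $f$-DP for every loss in the class. It is the best guarantee that any analysis of the class can give.

**Theorem 4.2 (Exact amplification by random initialization).** *Assume (2), and let $\tau_*$ be given by the table below. If $\mu=\infty$, assume also that $\tau\ne\tau_*$. Then*

$$\lim_{n\to\infty}f_n(\alpha)=G_{\mu(\tau_*)}(\alpha)\qquad\text{for every }\alpha\in(0,1).$$

| | Class of losses | $\tau_*$ |
|---|---|---|
| (a) | $2$-admissible, all dimensions | $1/\log(p\sqrt q)$ |
| (b) | $r$-admissible for a fixed $r\in[2,\infty]$, dimension $2\le d_n\le n^{o(1)}$ | $1/\log p$ |
| (c) | $r$-admissible for a fixed $r\in(2,\infty]$, all dimensions | $0$ |

**Remark.** The number of free iterations is $K_*=\tau_*\log n$. For small $\eta$, the free training time $\eta K_*$ is about $\log n/(L+m/2)$ in case (a) and $\log n/L$ in case (b). With $\sigma=0$, the theorem gives a cutoff: the worst-case trade-off function tends to $\mathrm{Id}$ before $K_*$ and to $0$ after it.

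### 4.2 A numerical example and comparisons

Logistic regression with features of norm at most one is $2$-admissible in every dimension, with $m=0$, $L=1/4$, $\Delta=2$, $\Gamma=\sqrt2/4$ and $M=1/(6\sqrt3)$. Take $n=b=10^6$, $\eta=0.1$, $s=1$ and $k=250$. Then $a_k<0.0045$, $c_k<0.0168$ and $\varrho_{a_k,c_k}(45)<0.03$. By the conversion $\epsilon=\varrho+\log(1/\delta)/(\lambda-1)$ of [16], the iterate $\theta_{250}$ is $(0.4,10^{-7})$-DP for every $\sigma\ge0$. The asymptotic threshold for these constants is $K_*\approx546$.

Amplification by iteration gives bounds that stop growing with $K$ under strong convexity or on a bounded domain [5, 6, 7]. For unconstrained DP-GD from a fixed point without strong convexity, the best bound is the composition bound $G_{\sqrt K/\sigma}$, and linear losses attain it [7, 17]. Theorem 4.2 improves this bound in cases (a) and (b) for every finite $\tau$ and $\mu$. For example, at $K=2K_*$ half the noise variance gives the same limiting privacy.

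With a random start, linear losses are no longer the worst case. Their GDP parameter is at most $\eta K\Delta/(bs)$, which tends to zero under (2). A linear model therefore predicts perfect privacy even where Theorem 4.2 shows that the initialization gains nothing.

## 5 Optimality of the privacy bounds

The following three propositions give the converse half of Theorem 4.2. Each assumes (2), and the inequalities hold pointwise on $(0,1)$. An *arbitrary initialization* is any data-independent law of $\theta_0$, which may depend on $n$ and $d$.

All three constructions have two phases. First, the common records concentrate some observable coordinate to the level of a single step's noise. Then the differing record pushes that coordinate in a fixed direction.

**Proposition 5.1.** *For an arbitrary initialization and $\tau>1/\log p$, convex admissible losses in dimension two force $\limsup f_n\le G_{\mu(1/\log p)}$.*

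The loss cuts the line into cells and contracts each cell separately. A larger initial variance only spreads the mass over more cells, and so it does not help.

**Proposition 5.2.** *For Gaussian initialization, $m>0$ and $\tau>1/\log(p\sqrt q)$, the $2$-admissible losses of unrestricted dimension force $\limsup f_n\le G_{\mu(1/\log(p\sqrt q))}$.*

Here the coordinates come in pairs $(x_j,y_j)$. One nonlinear step gives $x_j$ a bonus that is largest when $y_j=0$. Among very many pairs, the one with the largest $x_j$ must have received almost the full bonus. After $k$ expanding steps, a smooth loss can resolve differences of order $q^{-k}$ in $x_j$. Since the bonus is quadratic near its peak, this pins the winner's $y_j$ to order $q^{-k/2}$. The same $k$ steps contract $y_j$ by a further factor $p^k$, which produces the rate $p\sqrt q$.

**Proposition 5.3.** *For an arbitrary initialization and $r>2$, convex $r$-admissible losses of unrestricted dimension force $\limsup f_n\le G_\mu$.*

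The loss depends on a normalized sum of high-frequency sine waves. This sum has a gradient of length about one and a tiny initial variance. Its Hessian is large in Frobenius norm, but tends to zero in every Schatten norm with $r>2$.

## 6 Discussion

For the smooth losses considered here, a secret initialization pays for a number of iterations proportional to $\log n$, with the constants of Theorem 4.2. For much longer training, its worst-case benefit vanishes. No dimension-free benefit can be derived from operator-norm smoothness alone.

Several questions remain open. Proposition 5.2 uses a dimension exponential in a power of $n$. For non-convex $2$-admissible losses in polynomial dimension, our results only place the threshold between those of cases (a) and (b). We also do not know whether a non-Gaussian initialization helps in case (a) when $m>0$. Finally, our exact limits concern fixed step sizes and sampling rates, and our assumptions do not cover hard gradient clipping.

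## Appendix A: Basic facts about trade-off functions

The first three facts are from [2].

**(F1)** Post-processing cannot decrease a trade-off function. The adaptive composition of an $f$-DP and a $g$-DP mechanism is $f\otimes g$-DP.

**(F2)** An $f$-DP mechanism applied to a uniform $b$-subset of $n$ records is $C_{b/n}(f)$-DP. If $f$ is symmetric with fixed point $x^*$, the graph of $C_\kappa(f)$ consists of the graph of $f_\kappa$ on $[0,x^*]$, its mirror image in the diagonal, and a segment of slope $-1$ between them.

**(F3)** Let $g_n$ be symmetric trade-off functions, let $N=N_n\to\infty$, and let $0<v<\infty$. Suppose that

$$-N\int_0^1\log|g_n'|\to\frac{v^2}2,\qquad N\int_0^1\log^2|g_n'|\to v^2,\qquad N\int_0^1\big|\log|g_n'|\big|^3\to0.$$

Then $g_n^{\otimes N}\to G_v$ uniformly.

**(F4)** For a trade-off function $f$, the set of pairs $(P,Q)$ on $\mathbb R^d$ with $T(P,Q)\ge f$ is closed under mixtures with common weights and under weak limits.

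To see (F4), note that $T(P,Q)\ge f$ means $1-\mathbb E_Q\varphi\ge f(\mathbb E_P\varphi)$ for all tests $\varphi$. Mixtures preserve this by Jensen's inequality, a special case of the joint concavity in [10]. Weak limits preserve it for continuous tests, and these are dense among all tests in $L^1(P+Q)$.

## Appendix B: Technical details of Section 3

**Proof of Lemma 3.1.** For real $t$ with $|t|c<1$, let $F_t(x)=x+tu(x)$. Its Jacobian determinant $\prod_i(1+t\zeta_i)$ never vanishes, and is positive by continuity in $t$. Since $u$ is bounded, $F_t$ is proper. By Hadamard's global inverse theorem, it is a diffeomorphism of $\mathbb R^d$. The density of $F_t^{-1}(X)$ with respect to the law of $X$ is

$$\Lambda_t(x)=\exp\Big(-t\langle x,u(x)\rangle-\frac{t^2}2|u(x)|^2\Big)\prod_i(1+t\zeta_i(x)).$$

In particular, $\mathbb E\Lambda_t(X)=1$.

Take $t\in\{\lambda,1-\lambda\}$, so that $|t|\le\lambda$ and $t(t-1)=\lambda(\lambda-1)$. With $g(\zeta)=t\log(1+\zeta)-\log(1+t\zeta)$, we have

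$$t\log\Lambda_1-\log\Lambda_t=\frac{\lambda(\lambda-1)}2|u|^2+\operatorname{Re}\sum_ig(\zeta_i).$$

Now $g(0)=0$ and $g'(\zeta)=t(t-1)\zeta/((1+\zeta)(1+t\zeta))$. Integration along a segment gives

$$|g(\zeta)|\le\frac{\lambda(\lambda-1)|\zeta|^2}{2(1-c)(1-\lambda c)}\qquad\text{for }|\zeta|\le c.$$

Hence $\Lambda_1^t\le e^{(\lambda-1)\varrho_{a,c}(\lambda)}\Lambda_t$ pointwise. Taking expectations for the two values of $t$ bounds both Rényi divergences between $F_1^{-1}(X)$ and $X$. Applying the bijection $F_1$ gives the same bounds for $X$ and $F_1(X)$.

Finally, if $R_\lambda(Q\|P)\le\varrho$, Hölder's inequality gives $\mathbb E_Q\varphi\le(e^\varrho\,\mathbb E_P\varphi)^{1-1/\lambda}$ for every test. This is the trade-off bound. ∎

## Appendix C: Technical details of Section 4

Write $\nu=\eta\Delta\sigma/b$ for the standard deviation of the noise in one step.

### C.1 Proof of Theorem 4.1

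Each of the last $K-k$ steps is $C_{b/n}(G_{1/\sigma})$-DP by (F2). By (F1), it suffices to bound the trade-off function of $\theta_k$. By (F4), we may condition on the batches and noise vectors of the first $k$ steps.

Let $\psi_t$ and $\psi_t'$ be the resulting update maps for two neighboring datasets. They satisfy $|\psi_t-\psi_t'|\le\eta\Delta/b$. Each is the gradient of a strongly convex function and has a symmetric Jacobian with spectrum in $[1/p,q]$. So each is a diffeomorphism with a $p$-Lipschitz inverse.

Let $\Psi$ and $\Psi'$ be the $k$-step maps, and put $F=\Psi^{-1}\circ\Psi'$. The two outputs are $\Psi(\theta_0)$ and $\Psi(F(\theta_0))$. It therefore suffices to compare $\theta_0$ with $F(\theta_0)$.

*Displacement.* Fix $x$. Let $(\theta'_t)$ follow $(\psi'_t)$ from $x$, and let $(\theta_t)$ follow $(\psi_t)$ from $F(x)$. The distances $e_t=|\theta_t-\theta'_t|$ satisfy $e_k=0$ and $e_t\le p(e_{t+1}+\eta\Delta/b)$. Since $p-1=p\eta L$,

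$$e_t\le\frac{\Delta}{bL}(p^{k-t}-1).$$

In particular, $|F(x)-x|\le sa_k$.

*Eigenvalues.* Put $A_t=D\psi_t(\theta_t)$, $A_t'=D\psi_t'(\theta_t')$ and $E_t=A_t^{-1}A'_t-I$. By (A3),

$$\|E_t\|_2\le p\|A_t'-A_t\|_2\le p\eta\Big(Me_t+\frac\Gamma b\Big)\le\frac{C_0}{pb}\,p^{k-t}.\tag{3}$$

Let $J_t=A_{t-1}\cdots A_0$ and $J_t'=A'_{t-1}\cdots A'_0$. Then $DF(x)=J_k^{-1}J'_k$, and

$$J_{t+1}^{-1}J'_{t+1}=(I+J_t^{-1}E_tJ_t)\,J_t^{-1}J'_t.$$

For any $0\le j\le k$, it follows that

$$J_j\,DF(x)\,J_j^{-1}=(I+\tilde E_{k-1})\cdots(I+\tilde E_0),\qquad\tilde E_t=(J_jJ_t^{-1})E_t(J_jJ_t^{-1})^{-1}.$$

Either $J_jJ_t^{-1}$ or its inverse is a product of $|t-j|$ of the matrices $A_i$. Thus $\|\tilde E_t\|_2\le(pq)^{|t-j|}\|E_t\|_2$.

Choose $j$ to be the largest integer with $(pq)^j\le q^{k/2}$. For $t\le j$, we have $(pq)^{j-t}p^{k-t}\le(p\sqrt q)^k$. For $j<t\le k-1$,

$$(pq)^{t-j}p^{k-t}=p^kq^t(pq)^{-j}\le p^kq^{k-1}\cdot pq\cdot q^{-k/2}=p\,(p\sqrt q)^k.$$

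By (3), $\sum_t\|\tilde E_t\|_2\le C_0k(p\sqrt q)^k/b$. The Frobenius norm is submultiplicative, so expanding the product gives

$$\|J_j(DF(x)-I)J_j^{-1}\|_2\le c_k.$$

By Schur's inequality, the squared moduli of the eigenvalues of $DF(x)-I$ sum to at most $c_k^2$. If $c_k<1$, Lemma 3.1 applied to $u(x)=F(sx)/s-x$ proves the first claim. If $c_k\ge1$, the claim is trivial.

*The dimension-dependent bound.* Every matrix on the segment from $A_t$ to $A'_t$ is at least $I/p$. Hence

$$|\log\det A_t'-\log\det A_t|\le p\sqrt d\,\|A_t'-A_t\|_2,$$

and (3) gives $|\log\det DF|\le\sqrt d\,C_0kp^k/b$. Since $F$ is a diffeomorphism, the formula for $\Lambda_1$ in Appendix B holds whatever the value of $c_k$. The total variation distance is therefore

$$\mathbb E(1-\Lambda_1)_+\le\mathbb E|\log\Lambda_1|\le\delta_k.$$

This proves the second claim. ∎

### C.2 Proof of Theorem 4.2

For $\tau>\tau_*$, the inequality $\limsup f_n\le G_{\mu(\tau_*)}$ comes from Section 5. Proposition 5.1 covers case (b), after adding unused coordinates, and case (a) with $m=0$. Proposition 5.2 covers case (a) with $m>0$, and Proposition 5.3 covers case (c). For $\tau\le\tau_*$, the inequality is just $f_n\le\mathrm{Id}$. It remains to prove the reverse inequality.

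In cases (a) and (b), suppose that $k\le(1-\gamma)\tau_*\log n$ for a fixed $\gamma\in(0,1)$. In case (a), $a_k$ and $c_k$ tend to zero. In case (b), the loss is $2$-admissible with constants $\sqrt d\,\Gamma$ and $\sqrt d\,M$, so $\delta_k\le n^{-\gamma+o(1)}$. In both cases, the first factor in Theorem 4.1 is the trade-off function of a pair whose total variation distance tends to zero. It does not affect the limit of the tensor product. In case (c) we take $k=0$, which needs only (A2).

If $\tau<\tau_*$, take $k=K$ to obtain $f_n\to\mathrm{Id}$. If $\tau>\tau_*$ and $\mu=\infty$, there is nothing to prove.

Otherwise $\tau\ge\tau_*$ and $\mu<\infty$, so $\sigma\to\infty$. Take $k=\lfloor(1-\gamma)\tau_*\log n\rfloor$ and $N=K-k$. Put $g_n=C_{b/n}(G_{1/\sigma})$ and

$$Y=1+\frac bn\big(e^{X/\sigma-1/(2\sigma^2)}-1\big),\qquad X\sim\mathcal N(0,1).$$

The description of $g_n$ in (F2) gives

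$$-\int_0^1\log|g_n'|=\mathbb E[(Y-1)\log Y;\,Y>1],\qquad\int_0^1\big|\log|g_n'|\big|^i=\mathbb E[(1+Y)\log^iY;\,Y>1].$$

We have $\sigma(Y-1)\to\kappa X$, and $\sigma(Y-1)_+\le|X|e^{|X|}$ for $\sigma\ge1$. By dominated convergence, $\sigma^2$ times the first integral tends to $\kappa^2/2$. Likewise, $\sigma^2$ times the second tends to $\kappa^2$ for $i=2$ and to $0$ for $i=3$.

Now (F3) yields $g_n^{\otimes N}\to G_{\mu((1-\gamma)\tau_*)}$. Letting $\gamma\downarrow0$ finishes the proof. ∎

## Appendix D: Technical details of Section 5

Fix a small $\gamma>0$, which is sent to zero after $n\to\infty$. Let $m',L',\Delta',\Gamma',M'$ be the constants multiplied by $1-\gamma$. Define $p',q'$ from $L',m'$, and put $\Delta''=(1-2\gamma)\Delta$. Under (2), we have $\sigma=O(\sqrt K)$ and $\nu\le n^{-1+o(1)}$. "With high probability" means with probability tending to one.

### D.1 Reduction to time-dependent losses

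A *feasible schedule* is a sequence $(U_t,V_t)_{t<K}$ of smooth functions on $\mathbb R^d$ with two properties:

- The functions and their derivatives up to order three are bounded.
- Each family $\{U_t,U_t+V_t\}$ satisfies (A1)–(A3) with the primed constants, except that the lower bound in (A1) is relaxed to $-m'-1/n$.

Put $w=1-3\eta/n$ and $\nu_t=\nu w^{-t-1}$. Then $\nu_t=(1+o(1))\nu$ uniformly in $t<K$. For $\iota\in\{0,1\}$, consider

$$\vartheta_{t+1}=\vartheta_t-\eta\nabla U_t(\vartheta_t)-\iota\beta_t\frac\eta b\nabla V_t(\vartheta_t)-\nu_t\xi_t.\tag{4}$$

Here the $\beta_t$ are independent Bernoulli$(b/n)$ variables, and $\vartheta_0$ consists of the first $d$ coordinates of the initialization in dimension $d+1$.

The next lemma uses one extra coordinate as a clock. Losses whose behavior depends on the iteration count also appear in the attacks of [17].

**Lemma D.1.** *Suppose the class defining $f_n$ contains the admissible losses in dimension $d+1$. For all large $n$ and every feasible schedule, the laws of $\vartheta_K$ under $\iota=0$ and $\iota=1$ have trade-off function at least $f_n$.*

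*Proof.* Choose smooth bumps $\chi_t:\mathbb R\to[0,1]$ with disjoint compact supports, such that $\chi_t=1$ near $1-w^t$. For records $z\in\{0,1\}$ and a large number $W$, define

$$\ell(\theta,\theta^\circ;z)=\frac3{2n}\big(|\theta|^2+(\theta^\circ-W)^2\big)+\sum_{t<K}\chi_t\Big(\frac{\theta^\circ}W\Big)\,w^{2t+1}\,(U_t+zV_t)\Big(\frac\theta{w^t}\Big).$$

Fix $n$ and the schedule, and let $W\to\infty$. Every derivative of the sum, of order at most three, that involves $\theta^\circ$ is uniformly $O(1/W)$. At each point at most one summand is nonzero. Its $\theta$-derivatives of orders one, two and three carry the factors $w^{t+1}$, $w$ and $w^{1-t}$.

For large $W$, the Hessian therefore has spectrum in $[-m'+1/n,\,L'+4/n]$. The constants in (A2) and (A3) are at most $\Delta'$, $\Gamma'$ and $w^{-K}M'$, up to $O(1/W)$. Since $w^{-K}\to1$, the loss is admissible once $n$ is large, with a threshold on $n$ that does not depend on the schedule. It is convex if the schedule is feasible with $m'=0$.

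Take the dataset of $n$ zeros and its neighbor with a single one. With probability tending to one as $W\to\infty$, induction on $t$ shows that $\theta^\circ_t/W$ lies in the interior of $\{\chi_t=1\}$ for all $t<K$. Indeed, while this holds, $\theta^\circ_{t+1}-W$ equals $w(\theta_t^\circ-W)$ plus noise that does not depend on $W$. On this event, $\vartheta_t=\theta_t/w^t$ follows (4) exactly. The claim follows from (F1) and (F4). ∎

We will also use one-variable terms that are affine or quadratic outside a compact set. Such a term can be flattened to a bounded function outside an arbitrarily large interval, slowly enough to keep the schedule feasible. The output laws converge as the interval grows, so the lemma still applies by (F4).

In each construction the first phase has $k$ steps, where $k/\log n\to\tau_\gamma<\tau$. We will find a statistic of the output of the form

$$Y=(1+o_P(1))\,\iota\,\frac{\eta\Delta''}b\sum_{t=k}^{K-1}\beta_t+(1+o(1))\,\nu\sqrt{K-k}\;Z+O_P(\nu)+o_P(1/n),\tag{5}$$

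with $Z\sim\mathcal N(0,1)$. After division by $\eta\Delta\kappa(K-k)/b$, it converges in law to $\iota(1-2\gamma)+Z/\mu(\tau_\gamma)$. Threshold tests then give

$$\limsup_nf_n\le G_{(1-2\gamma)\mu(\tau_\gamma)}\quad\text{on }(0,1),$$

including when $\mu=\infty$. So it suffices to establish (5) with $\tau_\gamma$ tending to the claimed threshold as $\gamma\downarrow0$.

### D.2 Proof of Proposition 5.1

Take $d=1$, $A=n^\gamma$ and $k=\lceil(1+3\gamma)\log n/\log p'\rceil$. Tile the line by cells of length $A^2$ separated by gaps of length $A$. Averaging over translations shows that some translate gives the gaps probability at most $1/A$ under $\vartheta_0$. Keep finitely many cells of this translate, with total probability at least $1-2/A$.

For $t<k$, let $V_t=0$. Put $C=1+2L'/M'$, and choose a smooth $U_t$ such that:

- $0\le U_t''\le L'$ and $|U_t'''|\le M'$ everywhere;
- $U_t''=L'$ within distance $1$ of the current cells;
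- $U_t''=0$ at distance more than $C$ from them.

The next cells are the images of the current ones under $y\mapsto y-\eta U_t'(y)$. Each step divides the cell lengths by $p'$ and shortens each gap by at most $2C$. Since $k=O(\log n)$, all gaps stay longer than $A/2$, so the construction can be continued for $k$ steps. The final cells have length $A^2p'^{-k}\le n^{-1-\gamma}$.

With high probability, $\vartheta_0$ lies in a cell and $\sum_t\nu_t|\xi_t|<1$. The trajectory then stays within distance $1$ of its cell, where every step contracts the accumulated noise by the factor $p'$. Hence $\vartheta_k$ is within $o(1/n)+O_P(\nu)$ of the center of a final cell.

For $t\ge k$, let $U_t=0$ and $V_t(y)=-\Delta''y$. The total movement in this phase is $o_P(1)$, so the nearest center does not change. The difference between $\vartheta_K$ and the nearest center satisfies (5). Finally, $\tau_\gamma=(1+3\gamma)/\log p'\to1/\log p$. ∎

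### D.3 Proof of Proposition 5.2

Put

$$k_0=\Big\lceil\frac{(1+\gamma)\log n}{\log(p'\sqrt{q'})}\Big\rceil,\qquad k=k_0+1,\qquad H=q'^{\,k_0}n^{-\gamma}.$$

For small $\gamma$, $H$ grows as a positive power of $n$. Since $q'\le p'$, we also have $H=O(n^{2(1+\gamma)/3})$. Therefore $KH\nu\to0$.

**The schedule.** Write $\vartheta=(x,y)\in\mathbb R^d\times\mathbb R^d$, with $d$ chosen below. Fix a smooth $g$ with $g(v)=v$ on $[-1,1]$, $0\le g'\le1$, and $g'$ compactly supported. Let $\pi_j(x)=e^{x_j}/\sum_ie^{x_i}$. Define

$$U_0=-\frac\varepsilon\eta\sum_jg(x_j-H)e^{-y_j^2},\qquad U_t=\frac{L'}2|y|^2-\frac{m'}2|x|^2\quad(1\le t<k),$$

$$V_t=-\Delta''R\sum_j\pi_j(x/R^2)\,g(y_j/R)\quad(t\ge k),$$

and let all other terms be zero.

The Hessian of $U_0$ is block diagonal, and its $j$-th block depends only on $(x_j,y_j)$. Its operator norm and its Frobenius Lipschitz constant are thus $O(\varepsilon)$, uniformly in $d$ and $H$.

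Since $\partial_i\pi_j=\pi_j(\mathbf 1_{i=j}-\pi_i)$, the absolute values of all partial derivatives of $\sum_j\pi_j(x)g(y_j)$ of order at most three have a sum bounded independently of $d$. Hence $|\nabla_yV_t|\le\Delta''$ and $|\nabla_xV_t|=O(1/R)$, and the second and third derivatives of $V_t$ have entrywise $\ell^1$-norm $O(1/R)$. A small constant $\varepsilon\le1/2$ and a large constant $R$ therefore make the schedule feasible.

**The winning coordinate.** Write $x_j,y_j$ for the initial values. After the first phase, $x_j(k)=q'^{\,k_0}\hat x_j$, where

$$\hat x_j=x_j+\bar\xi_j+\varepsilon g'(x_j-H)e^{-y_j^2}.$$

The $\bar\xi_j$ collect the noise in the $x$-coordinates. They are i.i.d. centered Gaussians with variance $O(\nu^2)$. Put $X_j=x_j+\bar\xi_j\sim\mathcal N(0,s_1^2)$, where $s_1\ge s$ and $s_1\to s$. Define

$$\tilde x_j=X_j+\varepsilon e^{-y_j^2}\ge\hat x_j,\qquad d=\Big\lceil\frac H{\mathbb P(X_1>H)}\Big\rceil,\qquad J=\arg\max_j\tilde x_j.$$

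Note that $\log d=O(H^2)$, and that $J$ is independent of all the noise in the $y$-coordinates.

The number of indices with $X_j>H$ and $|y_j|\le H^{-1/2}$ is binomial with mean of order $\sqrt H$. So, with high probability,

$$\tilde x_J\ge H+\varepsilon-\varepsilon/H.$$

For $v\ge0$ we have $\mathbb P(X_1>H+v)\le e^{-Hv/s_1^2}\,\mathbb P(X_1>H)$. A union bound shows that, with high probability,

$$\max_jX_j\le H+2s_1^2\frac{\log H}H.$$

These two inequalities imply

$$y_J^2=O\Big(\frac{\log H}H\Big),\qquad X_J=H+o(1),\qquad\tilde x_J\le H+1.\tag{6}$$

Also $\max_j|\bar\xi_j|=O_P(\nu H)=o_P(1)$. Hence, with high probability, $|x_J-H|\le1$ and $\hat x_J=\tilde x_J$.

On this event, step $0$ changes $y_J$ by at most $2\varepsilon|y_J|$ plus noise, and the next $k_0$ steps contract it. By (6) and the independence of $J$ from the $y$-noise,

$$y_J(k)=O_P\Big(p'^{-k_0}\sqrt{\tfrac{\log H}H}\Big)+O_P(\nu)=O_P\big(n^{-1-\gamma/2}\sqrt{\log n}\big)+O_P(\nu).\tag{7}$$

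**The winner is isolated.** Let $f$ and $F$ now denote the density and distribution function of $\tilde x_1$. Put $\Lambda=(H+2)/s^2$, which exceeds $1$ for large $n$. The density $f$ is a mixture of Gaussian densities with nonnegative means and variance $s_1^2$. Therefore

$$f(x-v)\le e^{\Lambda v}f(x)\qquad\text{for }v\ge0,\ x\le H+2.$$

For $x\le H+1$, this gives $1-F(x)\ge\int_0^1f(x+v)\,dv\ge f(x)/(2\Lambda)$.

Let $B=q'^{\,k_0}/R^2$, so that $B/\Lambda\to\infty$. Then

$$\begin{aligned}
\mathbb E\Big[\sum_{j\ne J}e^{-B(\tilde x_J-\tilde x_j)};\ \tilde x_J\le H+1\Big]
&=d(d-1)\int_{-\infty}^{H+1}f(x)F(x)^{d-2}\int_0^\infty e^{-Bv}f(x-v)\,dv\,dx\\
&\le\frac{2\Lambda}{B-\Lambda}\,d(d-1)\int(1-F)F^{d-2}\,dF\\
&=\frac{2\Lambda}{B-\Lambda}\to0.
\end{aligned}$$

Since $\hat x_j\le\tilde x_j$ for all $j$, with equality at $J$, it follows that $\pi_J(x(k)/R^2)\to1$ in probability.

**The second phase.** During the steps $t\ge k$, no coordinate moves in total by more than

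$$K\eta\Delta/b+O_P\big(K\nu\sqrt{\log(dK)}\big)=o_P(1).$$

Uniformly in these steps, we thus have $\pi_J(x(t)/R^2)=1-o_P(1)$, and $|y_J(t)|\le R$ with high probability. The drift of $y_J$ at step $t$ is then $(1-o_P(1))\iota\beta_t\eta\Delta''/b$.

With high probability, $J=\arg\max_jx_j(K)$, so $J$ can be read from the output. By (7), the $y$-coordinate with this index satisfies (5). Finally, $\tau_\gamma=(1+\gamma)/\log(p'\sqrt{q'})\to1/\log(p\sqrt q)$. ∎

### D.4 Proof of Proposition 5.3

Put $\omega=n^{1-\gamma}$, $p_0=(1-\eta L'/4)^{-1}$ and $k=\lceil2\gamma\log n/\log p_0\rceil$. Draw independent uniform phases $\phi_i\in[0,2\pi]$, and define

$$S(\vartheta)=\frac{\sqrt2}{\omega\sqrt d}\sum_{i=1}^d\sin(\omega\vartheta_i+\phi_i),\qquad Q(\vartheta)=|\nabla S(\vartheta)|^2=\frac2d\sum_{i=1}^d\cos^2(\omega\vartheta_i+\phi_i)\le2.$$

We first fix $n$ and let $d\to\infty$. Uniformly in $\vartheta$ and the phases, $|\nabla Q|\to0$. The Hessians of $S$ and $Q$, and their derivatives in any unit direction, are diagonal with entries $O(d^{-1/2})$. Their Schatten $r$-norms are $O(d^{1/r-1/2})$, which tends to zero because $r>2$.

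**The schedule.** Choose three smooth functions of one variable, bounded together with their first three derivatives.

- Let $u(x)=L'x^2/8$ on $[-1,1]$, with $-1/(4n)\le u''\le L'/4$ and $|u'''|\le M'/4$.
- Let $v(x)=x$ on $[-1,1]$, with $|v'|\le1$ and $|v''|,|v'''|\le n^{-2}$.
- Let $\chi$ take values in $[0,1]$, equal $1$ near $1$, and vanish at all $x\ge0$ with $\Delta''\sqrt x\ge(\Delta'+\Delta'')/2$.

Set $(U_t,V_t)=(u(S),0)$ for $t<k$, and $(U_t,V_t)=(0,-\Delta''\chi(Q)v(S))$ for $t\ge k$.

Up to terms that vanish as $d\to\infty$, the Hessian of $u(S)$ is $u''(S)\nabla S\nabla S^\top$, and its derivative in a unit direction has norm at most $2^{3/2}|u'''(S)|$. The same calculation applies to $V_t$, and $|\nabla V_t|\le\Delta''\chi(Q)\sqrt Q+o(1)$. So for large $n$, and then large $d$, the schedule is feasible with $m'=0$ for every choice of phases. By Lemma D.1, (F1) and (F4), the two laws of $S(\vartheta_K)$, averaged over the phases, have trade-off function at least $f_n$.

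**The limit $d\to\infty$.** Every coordinate of the drift is $O(d^{-1/2})$. The angles $\omega\vartheta_{t,i}+\phi_i$ therefore differ by $O(d^{-1/2})$ from their drift-free values. For each $t$, those values are i.i.d. uniform modulo $2\pi$, whatever the initialization. Thus

$$\frac1d\sum_i\cos\big(2(\omega\vartheta_{t,i}+\phi_i)\big)\to0,\qquad Q(\vartheta_t)\to1\tag{8}$$

in probability, both before and after the drift part of a step.

By Taylor's formula, the drift changes $S$ by $-\eta u'(S)+o_P(1)$ in the first phase, and by $\iota\beta_t\eta\Delta''v'(S)/b+o_P(1)$ in the second.

For the noise, put $\rho_t=e^{-\omega^2\nu_t^2/2}$. If $Z\sim\mathcal N(0,1)$, then $\sin(x+\omega\nu_tZ)$ has mean $\rho_t\sin x$ and variance

$$\tfrac12(1-\rho_t^2)+\tfrac12(\rho_t^2-\rho_t^4)\cos2x.$$

Given the point reached after the drift, the next value of $S$ is a sum of independent terms of size $O(d^{-1/2})$. Its conditional mean is $\rho_tS$. By (8), its conditional variance tends to $(1-\rho_t^2)/\omega^2$.

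Applying the Lindeberg central limit theorem at each step, $S(\vartheta_K)$ converges in law to $S_K$, where $S_0\sim\mathcal N(0,\omega^{-2})$ and

$$S_{t+1}=\rho_t\Big(S_t-\mathbf 1_{t<k}\,\eta u'(S_t)+\mathbf 1_{t\ge k}\,\iota\beta_t\frac{\eta\Delta''}bv'(S_t)\Big)+\frac{\sqrt{1-\rho_t^2}}\omega Z_t,$$

with independent standard Gaussians $Z_t$. By (F4), the two laws of $S_K$ still have trade-off function at least $f_n$.

**The limit $n\to\infty$.** We have $K\omega^2\nu^2\le n^{-2\gamma+o(1)}$. Hence $\prod_t\rho_t\to1$, and each noise term has standard deviation $(1+o(1))\nu$. With high probability the chain stays in $[-1,1]$, where its recursion is linear. Therefore

$$S_k=O_P(\omega^{-1}p_0^{-k})+O_P(\nu)=O_P(n^{-1-\gamma})+O_P(\nu),$$

and $Y=S_K$ satisfies (5). Finally, $\tau_\gamma=2\gamma/\log p_0\to0$. ∎
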